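# Auditing for Expertise Versus Learning to Use It

Claude

*Autonomous unpublished manuscript*

## Abstract

A human expert may know something that no algorithm with access to the recorded features can know. Alur et al. (2023) proposed a conditional independence test that audits for such knowledge. They conjectured that auditing is tightly connected to learning how to use the expert. We formalize this conjecture and settle it.

Statistically, it is true for every model of the expert and every class of tools for using the forecast. Any audit yields a learner, with polynomially more samples, that outputs a single correction. This correction improves *every* algorithm almost as much as the best tool does. The forecasts may be arbitrary objects, and neither the expert's behavior nor the outcome needs to be learnable.

Computationally, the conjecture is true if $\mathsf P=\mathsf{NP}$ and false if one-way functions exist. We construct experts whose value an efficient audit can certify, but from whom no efficient learner can extract more than a vanishing part of it. The obstacle disappears when each training case comes with a second, independent forecast.

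## 1 Introduction

Before a hospital automates a prediction task, it would like to know whether its physicians see something that the recorded data miss. Alur et al. [1] turned this into a hypothesis test. With features $X$, outcome $Y$ and expert forecast $\hat Y$, the null hypothesis is that $Y$ and $\hat Y$ are independent given $X$. A rejection suggests that the expert could improve every algorithm that sees only $X$, including the best one.

A rejection does not say how to obtain the improvement. The authors of [1] close with the conjecture that the two problems are tightly connected, as auditing and learning are for subgroup fairness [2]. We therefore ask:

> *If we can detect that an expert adds value to every algorithm, can we learn to obtain that value?*

It is tempting to appeal to the theory of refutation, which turns a test that distinguishes informative labels from coin flips into an accurate predictor [3, 4]. But accuracy is the wrong target. A predictor may use the forecast as a stand-in for a complicated function of $X$, which is worthless to an algorithm that already knows that function. Held-out data need not reveal whether this has happened.

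**An illustration: a learner cannot grade its own work.** Code $Y$ and $\hat Y$ as signs, and suppose that $\mathbb E[Y\hat Y\mid X]=1/32$ everywhere. Consider two worlds.

- Both variables have conditional mean zero. Their conditional covariance is $1/32$.
- Both have conditional mean $\sigma(X)/4$, where $\sigma$ is a random sign function on a very large feature space. Their conditional covariance is $-1/32$.

Until a feature value repeats, the two worlds produce identically distributed data. Yet adding a small positive multiple of $\hat Y$ to the best algorithm helps in the first world and hurts in the second. An audit must resolve this ambiguity only for the uses of the forecast that it is asked to detect. A predictor assembled from calls to the audit need not be among them.

**Contributions.** The conjecture in [1] is informal. We state it in the setting of that paper, where assumptions are placed on the expert and none on the outcome, and prove three results.

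1. Auditing and learning have polynomially related sample complexity, for every expert model and every class of tools (Theorem 1). The main idea is to guess the confounder and use the audit to check the guess.
2. If one-way functions exist, efficient auditing does not imply efficient learning (Theorem 2).
3. With a second opinion on each training case, it does (Theorem 3).

The closest earlier work on using an expert is [5], which assumes a multicalibrated partition and competes with a prescribed class of algorithms. We assume only that some audit exists, and our guarantee covers all algorithms. Appendix A discusses other work and credits the techniques we borrow.

**Organization.** Section 2 defines the two problems. Section 3 describes the learner, and Section 4 states the results. Section 5 presents the counterexample, and Section 6 discusses limitations. Proofs are in Appendices B–E.

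## 2 Setup and question of interest

We observe independent copies of $(X,\hat Y,Y)$ with $Y\in[0,1]$. Features and forecasts take values in arbitrary measurable spaces. Write $W=(X,\hat Y)\in\mathcal W$ and $f(X)=\mathbb E[Y\mid X]$. Let $\langle A,B\rangle=\mathbb E[AB]$, with norm $\|\cdot\|$. For a function $h$ of $W$, put
$$\bar h=\mathbb E[h\mid X],\qquad h^\circ=h-\bar h .$$

The null hypothesis is $H_0: Y\perp\!\!\!\perp\hat Y\mid X$, which cannot be tested without some restriction [6]. An *expert model* $\mathcal D$ is any set of laws of $W$. The smoothness condition of [1] is one example. A law of $(W,Y)$ is *admissible* if the law of $W$ lies in $\mathcal D$.

A *tool* is a function $h:\mathcal W\to[0,1]$, and $\mathcal H$ is any nonempty class of tools. A tool might read a number off the forecast, or trust the expert on one subgroup only. Its effect size is
$$\langle Y,h^\circ\rangle=\mathbb E\,\mathrm{Cov}(Y,h(W)\mid X).$$
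This is half the rise in the squared error of $h$ when the forecast is swapped for a conditionally independent copy, which is the comparison made by the test of [1].

**Definition 1.** An *$(n,\varepsilon)$-auditor* is a randomized test on $n$ samples such that, under every admissible law:

- it rejects with probability at most $1/4$ if $H_0$ holds;
- it rejects with probability at least $3/4$ if $|\langle Y,h^\circ\rangle|\ge\varepsilon$ for some $h\in\mathcal H$.

An *algorithm* is any function $a$ of $X$ with values in $[0,1]$. A *correction* is a function $\delta:\mathcal W\to[-1,1]$. Define
$$\mathrm{gain}(a,\delta)=\|Y-a\|^2-\|Y-a-\delta\|^2=2\langle Y-a,\delta\rangle-\|\delta\|^2,$$
$$\mathrm{val}(h)=2\langle Y,h^\circ\rangle-\|h^\circ\|^2,\qquad \mathrm{OPT}=\sup_{h\in\mathcal H,\ |\lambda|\le1}\mathrm{val}(\lambda h).$$
A centered tool improves all algorithms equally, since $\mathrm{gain}(a,h^\circ)=\mathrm{val}(h)$ for every $a$. In the other direction, any correction $\delta$ and any joint predictor $p(W)$ satisfy
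$$\mathrm{gain}(f,\delta)\le\mathrm{val}(\delta),\qquad \|Y-f\|^2-\|Y-p\|^2=\mathrm{val}(p)-\|\bar p-f\|^2\le \mathrm{val}(p).\tag{1}$$

**Definition 2.** An *$(N,\eta)$-learner* uses $N$ samples to output a correction $\delta$. Under every admissible law, with probability at least $9/10$,
$$\mathrm{gain}(a,\delta)\ge\mathrm{OPT}-\eta\quad\text{simultaneously for all algorithms } a.$$

For computational statements, observations are strings of length polynomial in a parameter $d$, and corrections are circuits. *Efficient* means running in time polynomial in $d$ and the inverse accuracy.

**Goal.** Decide whether auditors and learners can be converted into one another, in samples and in time.

## 3 AuditLearn: a learner built from any audit

Fix an $(n,\varepsilon)$-auditor $T$. Call $v:\mathcal W\to[0,1]$ *inert* if $|\langle v,h^\circ\rangle|<\varepsilon$ for all $h\in\mathcal H$. The inert functions form a convex set that contains every algorithm.

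**Fitting what the auditor can see.** Boosting with $T$ produces a predictor $b(W)$ whose residual is nearly uncorrelated with every centered tool. The same procedure can make the residual nearly uncorrelated with one further function $\varphi_b$, which may depend on $b$.

**Removing what an algorithm could supply.** Ideally we would subtract $\bar b$ from $b$, but $\bar b$ may be impossible to learn. Instead we subtract an approximate projection $u$ of $b$ onto the inert functions. Since $u$ is inert, little that the tools can detect is lost. Since all algorithms are inert, $b-u$ has little positive correlation with $a-u$ for any algorithm $a$.

**Guessing the confounder.** To project, we need an inert function that correlates with a given $\delta$ as strongly as any algorithm does. The best algorithm for this purpose is $a^*=\mathbf 1[\bar\delta>0]$, whose values we never observe. So we try every labeling of an unlabeled sample, and from each one we learn a simulator of those labels.

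The correct labeling satisfies $H_0$, so its simulator passes the audit by *validity*. Any simulator that passes is inert by *power*, even if its labeling was wrong. We keep the passing simulator that correlates best with $\delta$.

**AuditLearn.** Run the fitting procedure on $Y$ with $\varphi_b=b-u$, where $u$ is the approximate projection of the current $b$. Output $\delta=\varphi_b$ for the predictor $b$ that it returns.

The learner uses $T$ as a black box and needs no description of $\mathcal D$ or $\mathcal H$.

## 4 Results

**Theorem 1 (Statistical equivalence).** *Fix any $\mathcal D$, $\mathcal H$ and $\varepsilon\in(0,1)$.*

*(a) Given an $(n,\varepsilon)$-auditor, AuditLearn is an $(N,20\varepsilon)$-learner, where $N$ is bounded by a universal polynomial in $n$ and $1/\varepsilon$. If the auditor is efficient, AuditLearn is efficient given an $\mathsf{NP}$ oracle.*

*(b) An $(N,\varepsilon^4/4)$-learner yields an $(N+O(\varepsilon^{-4}),\varepsilon)$-auditor, which is efficient if the learner is.*

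The theorem needs no convexity or closure property of $\mathcal D$ or $\mathcal H$, and no bound on dimension. Some polynomial loss in part (a) is necessary.

**Proposition 1.** *For every $D$ there are $\mathcal D$ and $\mathcal H$ with an $(O(\sqrt D/\varepsilon^2),\varepsilon)$-auditor for every $\varepsilon$, but with no $(N,1/50)$-learner for $N\le D/2$.*

By Theorem 1, efficient auditing and efficient learning are equivalent if $\mathsf P=\mathsf{NP}$. A counterexample therefore needs a hardness assumption, and the most basic one in cryptography is enough.

**Theorem 2 (Computational separation).** *If one-way functions exist, there is a family $(\mathcal D_d,\mathcal H_d)$ with the following properties.*

*(a) For every $\varepsilon\in[2^{3-d/2},1)$, it has an efficient $(O(d^2\log d/\varepsilon^2),\varepsilon)$-auditor.*

*(b) There is a random admissible law, with binary outcomes, for which $\mathrm{OPT}\ge2^{-14}$ with probability at least $1-e^{-d/8}$. On this law, the output $\delta$ of any polynomial-time procedure satisfies, for all large $d$,*
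$$\mathbb E\max\{\mathrm{val}(\delta),0\}\le d^{-1/2}.$$

*The class $\mathcal H_d$ can be made to include any given polynomial-size list of efficiently computable tools that ignore $X$.*

By (1), part (b) rules out much more than Definition 2. No efficiently learned combination of features and forecast beats the best algorithm by a constant. The last sentence of the theorem means that the audit can also be required to detect the swap effect for any fixed, efficiently computable bounded loss between a binary outcome and the forecast.

A *second opinion* is a forecast $\hat Y'$ drawn from the law of $\hat Y$ given $X$, conditionally independently of $(\hat Y,Y)$.

**Theorem 3 (Second opinions).** *Fix any $\mathcal D$ and $\mathcal H$, and suppose that each training sample includes a second opinion. Then an $(n,\varepsilon)$-auditor yields a $(\mathrm{poly}(n,1/\varepsilon),26\sqrt\varepsilon)$-learner, which is efficient if the auditor is. The learned correction uses only one forecast.*

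In particular, the family in Theorem 2 becomes efficiently learnable with second opinions. Theorem 3 also covers the model-X setting [7], where one can generate second opinions by sampling from the known law of $\hat Y$ given $X$.

## 5 A case study: expertise that can be certified but not used

We now construct the family in Theorem 2. One-way functions give a pseudorandom generator [8]. This is an efficient map $G:\{0,1\}^d\to\{0,1\}^{2d}$ whose output on a uniform seed cannot be distinguished from uniform in polynomial time, except with negligible advantage.

**Features and forecasts.** There are $d$ equally likely groups, and group $i$ has a fixed tag $t_i\in\{0,1\}^{2d}$. The features are $x=(i,t_i,r)$, where $r$ is uniform on $\{0,1\}^d\setminus\{0\}$ and independent of $i$.

A forecast is a pair $(J,M)\in[2d]\times\{0,1\}^d$. It determines a *vote* $V=(-1)^{r\cdot M}$. The index $J$ is uniform and independent of $X$. Given $(X,J,V)$, the message $M$ is uniform among those with vote $V$.

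**Experts.** Group $i$ is *clean* if $t_i$ lies outside the image of $G$. There, the vote is a fair sign given $(X,J)$.

Otherwise the group is *confounded*. Choose a seed $\kappa_i$ with $G(\kappa_i)=t_i$ and a mask $\rho_i\in\{0,1\}^d$. Let $\omega_i=(\kappa_i\oplus\rho_i,\rho_i)\in\{0,1\}^{2d}$, and set
$$\mathbb E[V\mid X=x,J=j]=\tfrac12\,\sigma(x)\,\omega_{ij},$$
where $\sigma$ is a sign function of the features. The model $\mathcal D_d$ contains these laws for all choices of tags, seeds, masks and $\sigma$.

**Tools.** The class $\mathcal H_d$ contains $(1+\tau(t_i)V)/2$ for every $\tau:\{0,1\}^{2d}\to[-1,1]$ that vanishes on the image of $G$. These tools weight the vote on clean groups. The class also contains the given list $\mathcal H_0$ of tools that ignore $X$.

**Why auditing is easy and learning is hard.** Under $H_0$, any correlation between outcome and vote in group $i$ is proportional to $\omega_{ij}$ as $j$ varies. It therefore spells out the seed $\kappa_i$. The auditor can demand this explanation for every correlation that it sees, and reject when none is forthcoming.

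Under the alternative, real conditional dependence can flatten that pattern. All groups then look alike, although the vote helps on clean groups and misleads, on average, on confounded ones. Telling the groups apart would break $G$.

Since $\sigma$ is arbitrary, the expert's conditional law cannot be learned from polynomially many samples at any computational cost. Theorem 1 applies nonetheless, so its learner does not work by modeling the expert.

## 6 Discussion and limitations

A sample-efficient audit always implies a sample-efficient way to use the expert. Whether that way can be found quickly may depend on how the data are collected. One additional forecast per training case suffices, whereas polynomially many additional cases may not.

Our benchmark, like that of [1], is the best function of the features. In the counterexample a learner can still use the vote to beat a constant predictor. It cannot separate the part of that improvement which reflects private information from the rest. The construction is artificial, and it would be interesting to know whether a natural model shows the same gap.

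The polynomial in Theorem 1 is large, and we have not tried to match Proposition 1. We consider squared loss and audits that work for all outcome laws. We also assume that forecasts do not affect outcomes.

## References

[1] R. Alur, L. Laine, D. K. Li, M. Raghavan, D. Shah, D. Shung. Auditing for human expertise. arXiv:2306.01646, 2023.

[2] M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. ICML, 2018.

[3] S. Vadhan. On learning vs. refutation. COLT, 2017.

[4] P. K. Kothari, R. Livni. Agnostic learning by refuting. arXiv:1709.03871; ITCS, 2018.

[5] R. Alur, M. Raghavan, D. Shah. Human expertise in algorithmic prediction. arXiv:2402.00793, 2024.

[6] R. D. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. Ann. Statist., 2020.

[7] E. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold: Model-X knockoffs for high dimensional controlled variable selection. JRSS B, 2018.

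[8] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

[9] K. Peng, N. Garg, J. Kleinberg. A no free lunch theorem for human-AI collaboration. arXiv:2411.15230, 2024.

[10] N. Shah, S. Mandal, A. Azhar. Residual expertise is not decision value. arXiv:2611.39625, 2026.

[11] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[12] C. Dwork, M. P. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.

[13] C. Dwork, P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653, 2025.

[14] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[15] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

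[16] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, P. Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

## A Additional related work

**Using human expertise.** Peng et al. [9] limit what can be gained by combining calibrated predictions without learning their joint behavior. Shah et al. [10] observe that extra information may fail to change the optimal action. Neither obstacle is at work in Theorem 2, where a useful tool exists and can be learned from polynomially many samples.

**From tests to learners.** The reductions in [2, 3, 4] concern objectives that can be evaluated on held-out data. Ours cannot, which is why the sample and time complexities come apart. Lemma 1 below is not new in substance. It combines the hybrid argument of [3, 4] with the boosting argument of [11, 12]; see also [13].

**Other borrowed ideas.** Running a learner on all labelings of an unlabeled sample is the device of [14], where the candidates are then compared on labeled data. We have no labels for the confounder and use the auditor in their place. Lemma 4 is a Frank–Wolfe iteration. The proof of Theorem 3 uses online gradient descent and the pointwise best-response argument of [15]. A related no-regret scheme that modifies labels appears in [16].

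## B Proof of Theorem 1

We start with a standard simulation lemma, proved in Appendix E.

**Lemma 1 (Simulation).** *Let $Z\in\{0,1\}$ be jointly distributed with $W$. Suppose a procedure, which may be randomized and draw its own samples, assigns to each $b:\mathcal W\to[0,1]$ a test $T_b$ on $n$ labeled points and a function $\varphi_b:\mathcal W\to[-1,1]$. Let*
$$\Delta(b)=\mathbb P(T_b\text{ rejects with labels }Z)-\mathbb P(T_b\text{ rejects with labels }\mathrm{Ber}(b(W))).$$
*For $\gamma\in(0,1)$, there is a method that calls the procedure $R=\lceil n^2/\gamma^2\rceil$ times and draws $(2n+1)R$ further samples. It returns $(b,T_b,\varphi_b)$ from a uniformly random call, and*
$$\mathbb E\big[\Delta(b)^2+\langle Z-b,\varphi_b\rangle^2\big]\le\gamma .$$

From now on, $T$ is an $(n,\varepsilon)$-auditor and the law of $W$ lies in $\mathcal D$. "Polynomially many" refers to $n$, $1/\varepsilon$ and, where it appears, $1/\beta$.

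**Lemma 2 (Fitting).** *Let $Z\in[0,1]$ be jointly distributed with $W$, and let $b\mapsto\varphi_b$ be as above. With polynomially many samples and calls, we can find $b$ such that, with probability at least $1-\beta$,*
$$|\langle Z-b,h^\circ\rangle|<2\varepsilon\ \text{ for all }h\in\mathcal H,\qquad |\langle Z-b,\varphi_b\rangle|<\varepsilon .$$

*Proof.* Replacing $Z$ by a draw from $\mathrm{Ber}(Z)$ changes neither inner product, so assume $Z$ is binary. Let $T_b$ replace each label $z$ at a point $w$ by a draw from $\mathrm{Ber}((1+z-b(w))/2)$, and then run $T$.

Labels drawn from $\mathrm{Ber}(b(W))$ become fair coins independent of $W$, so $T_b$ rejects them with probability at most $1/4$. Real labels become an outcome whose effect size for $h$ is $\langle Z-b,h^\circ\rangle/2$. Hence $\Delta(b)\ge1/2$ whenever the first conclusion fails. If either conclusion fails, then $\Delta(b)^2+\langle Z-b,\varphi_b\rangle^2\ge\varepsilon^2/4$. Apply Lemma 1 with $\gamma=\beta\varepsilon^2/4$, followed by Markov's inequality. ∎

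The next lemma is the only place where validity is needed beyond independent coin flips.

**Lemma 3 (Guessing the confounder).** *Given $\delta:\mathcal W\to[-1,1]$ and polynomially many draws of $W$, we can find $v:\mathcal W\to[0,1]$ such that, with probability at least $1-\beta$, the function $v$ is inert and*
$$\langle v,\delta\rangle\ge\langle a,\delta\rangle-3\varepsilon\quad\text{for every algorithm }a.$$

*Proof.* Let $\pi(v)$ be the probability that $T$ rejects $n$ draws of $W$ with labels $\mathrm{Ber}(v(W))$. This law is admissible. By the power of $T$,
$$\pi(v)<3/4\quad\Longrightarrow\quad v\text{ is inert}.\tag{2}$$

*Candidates.* Consider the method of Lemma 1 with $T_b=T$, $\varphi_b=\delta$ and $\gamma=\beta\varepsilon^2/128$. It needs $N_0=(2n+1)R$ labeled points. Draw $N_0$ copies of $W$ and fix all the method's coins. For each $z\in\{0,1\}^{N_0}$, let $v_z$ be its output when these points carry the labels $z$.

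The algorithm $a^*=\mathbf 1[\bar\delta>0]$ maximizes $\langle a,\delta\rangle=\langle a,\bar\delta\rangle$. Let $z^*$ list its values at the drawn points. The run on $z^*$ is a run of Lemma 1 with $Z=a^*(X)$. This outcome satisfies $H_0$, so $T$ rejects it with probability at most $1/4$.

By Markov's inequality, with probability at least $1-\beta/2$ we have $|\Delta(v_{z^*})|\le1/8$ and $|\langle a^*-v_{z^*},\delta\rangle|\le\varepsilon$. On this event,
$$\pi(v_{z^*})\le3/8,\qquad \langle v_{z^*},\delta\rangle\ge\langle a^*,\delta\rangle-\varepsilon.\tag{3}$$

*Selection.* Draw $O((N_0+\log(1/\beta))/\varepsilon^2)$ fresh batches of $n$ copies of $W$, each with fresh coins for the labels and for $T$. Use them to estimate every $\pi(v_z)$ and every $\langle v_z,\delta\rangle$. By Hoeffding's inequality and a union bound over $z$, with probability at least $1-\beta/2$ all these estimates have error at most $1/8$ and $\varepsilon$ respectively.

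Among the $z$ whose estimate of $\pi$ is at most $1/2$, choose one with the largest estimated inner product, and return $v=v_z$. If there is none, return $0$.

On the two good events, $z^*$ is eligible by (3). The chosen $v$ has $\pi(v)\le5/8$, so it is inert by (2). Moreover,
$$\langle v,\delta\rangle\ge\langle v_{z^*},\delta\rangle-2\varepsilon\ge\langle a^*,\delta\rangle-3\varepsilon.\qquad∎$$

**Lemma 4 (Projection).** *Given $b:\mathcal W\to[0,1]$ and polynomially many draws of $W$, we can find $u:\mathcal W\to[0,1]$ such that, with probability at least $19/20$, the function $u$ is inert and*
$$\langle a-u,b-u\rangle\le6\varepsilon\quad\text{for every algorithm }a.$$

*Proof.* Start from $u=0$ and repeat the following at most $\lceil\varepsilon^{-2}\rceil+1$ times:

1. Apply Lemma 3 to $b-u$ to obtain $v$.
2. Estimate $\langle v-u,b-u\rangle$ to within $\varepsilon$.
3. Stop if the estimate is at most $2\varepsilon$. Otherwise replace $u$ by $u+\varepsilon(v-u)$.

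Choose the failure probabilities so that all calls and estimates succeed with probability at least $19/20$, and work on that event.

Each iterate is a convex combination of inert functions, so it is inert. An update occurs only if $\langle v-u,b-u\rangle>\varepsilon$. It changes $\|b-u\|^2$ by
$$-2\varepsilon\langle v-u,b-u\rangle+\varepsilon^2\|v-u\|^2<-\varepsilon^2 .$$
Since $\|b\|^2\le1$, the loop stops within its budget. At that point $\langle v-u,b-u\rangle\le3\varepsilon$, and Lemma 3 gives the claim. ∎

**From an auditor to a learner.** Apply Lemma 2 with $Z=Y$, $\beta=1/20$ and $\varphi_b=b-u$, where $u$ is computed from $b$ by Lemma 4 on fresh samples. The returned call is chosen independently of everything else. So with probability at least $9/10$, the conclusions of both lemmas hold for the returned $b$ and $u$.

Let $\delta=b-u$. For any algorithm $a$, write $Y-a=(Y-b)+\delta-(a-u)$. Then
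$$\mathrm{gain}(a,\delta)=2\langle Y-b,\delta\rangle+\|\delta\|^2-2\langle a-u,\delta\rangle\ge\|\delta\|^2-14\varepsilon .$$
For $h\in\mathcal H$ and $|\lambda|\le1$, write $Y=(Y-b)+u+\delta$. Then
$$\mathrm{val}(\lambda h)\le4\varepsilon+2\varepsilon+2\langle\delta,\lambda h^\circ\rangle-\|\lambda h^\circ\|^2\le\|\delta\|^2+6\varepsilon .$$
Together these give $\mathrm{gain}(a,\delta)\ge\mathrm{OPT}-20\varepsilon$. The number of samples is polynomial in $n$ and $1/\varepsilon$.

**Running time.** Each function above is computed from the values of earlier functions at the same point and from a constant number of calls to $T$ on stored data. Evaluating these functions in order, with values at stored points cached, takes polynomial time.

The only other expensive step is the choice of $z$ in Lemma 3. It maximizes a polynomial-time score subject to a polynomial-time constraint, which an $\mathsf{NP}$ oracle can do. This proves (a).

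**From a learner to an auditor.** Run the learner. Reject if the average of $\delta(W)^2$ over $\lceil40/\varepsilon^4\rceil$ fresh samples exceeds $\varepsilon^4/2$. Suppose that the learner succeeds.

Under $H_0$ we have $\mathrm{OPT}=0$ and $\mathrm{gain}(f,\delta)=-\|\delta\|^2$. Hence $\|\delta\|^2\le\varepsilon^4/4$.

If $|\langle Y,h^\circ\rangle|\ge\varepsilon$ for some $h\in\mathcal H$, take $\lambda=\pm\varepsilon$. Since $\|h^\circ\|^2\le1/4$, we get $\mathrm{OPT}\ge7\varepsilon^2/4$. Since $\|Y-f\|\le1/2$,
$$\|\delta\|\ge\mathrm{gain}(f,\delta)\ge7\varepsilon^2/4-\varepsilon^4/4\ge\varepsilon^2 .$$

Finally, $\mathrm{Var}(\delta^2)\le\|\delta\|^2$. By Chebyshev's inequality the average falls on the wrong side of the threshold with probability at most $1/10$ in either case. The total error probability is at most $1/5$, which proves (b). ∎

## C Proof of Theorem 2

Write $\tilde Y=2Y-1$.

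**Tools that ignore the features.** Given $X=x$ and $J=j$, the message has density $1+g(-1)^{r\cdot m}$ with respect to the uniform law, where $g=\mathbb E[V\mid x,j]\in[-\frac12,\frac12]$.

Let $h\in\mathcal H_0$. Then $\bar h(x)$ differs from a constant by at most $\frac12\,\mathrm{avg}_j|\hat h_j(r)|$, where $\hat h_j$ is the Fourier transform of $h(j,\cdot)$. By Parseval's identity, this difference has mean at most $\frac12(2^d-1)^{-1/2}\le2^{-d/2}$. Therefore
$$|\mathrm{Cov}(Y,h)-\langle Y,h^\circ\rangle|=|\mathrm{Cov}(Y,\bar h)|\le2^{-d/2}\le\varepsilon/8.\tag{4}$$

**The auditor.** Let $A_{ij}=\mathbb E[\tilde YV\mid\text{group }i,\ J=j]$. Each of these $2d^2$ cells has equal probability. So $O(d^2\log d/\varepsilon^2)$ samples estimate every $A_{ij}$, and every $\mathrm{Cov}(Y,h)$ with $h\in\mathcal H_0$, to within $\varepsilon/8$ with probability at least $3/4$. Work on this event.

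Flag group $i$ if $\max_j|\hat A_{ij}|>\varepsilon$. For a flagged group, put $\hat\omega_j=\mathbf 1[|\hat A_{ij}|>\varepsilon/2]$, and let $\hat\kappa$ be the XOR of the two halves of $\hat\omega$. Reject if either of the following occurs:

- some flagged group has $G(\hat\kappa)\ne t_i$;
- some estimated covariance exceeds $\varepsilon/2$ in absolute value.

*Validity.* Under $H_0$, clean groups have $A_{ij}=0$. Confounded groups have $A_{ij}=\alpha_i\omega_{ij}$, where $\alpha_i=\frac12\mathbb E[(2f-1)\sigma\mid\text{group }i]$. A flagged group is therefore confounded, with $|\alpha_i|>7\varepsilon/8$. It follows that $\hat\omega=\omega_i$ and $G(\hat\kappa)=t_i$. By (4), no estimated covariance exceeds $\varepsilon/4$ in absolute value. The auditor accepts.

*Power.* If some $h\in\mathcal H_0$ has $|\langle Y,h^\circ\rangle|\ge\varepsilon$, the auditor rejects by (4). For $h=(1+\tau V)/2$, we have $h^\circ=\tau V/2$ and $\langle Y,h^\circ\rangle=\frac14\mathbb E[\tau\tilde YV]$. If this is at least $\varepsilon$ in absolute value, then $|A_{ij}|\ge4\varepsilon$ for some clean group $i$ and some $j$. That group is flagged and its tag has no preimage, so the auditor rejects. This proves (a).

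**The hard law.** Draw independent fair bits $s_1,\dots,s_d$. Draw all seeds $\kappa_i$, all masks $\rho_i$ and the function $\sigma$ uniformly and independently, and let $\omega_i=(\kappa_i\oplus\rho_i,\rho_i)$. If $s_i=1$, let $t_i=G(\kappa_i)$. If $s_i=0$, draw $t_i$ uniformly from outside the image of $G$.

For $y,v\in\{\pm1\}$, set
$$\mathbb P(\tilde Y=y,V=v\mid x,j)=\frac14\Big(1+\frac{y\,s_i\sigma(x)}4+\frac{v\,s_i\sigma(x)\omega_{ij}}2+\frac{yv}{32}\Big).\tag{5}$$
Let $M$ be independent of $Y$ given $(X,J,V)$. The probabilities in (5) are positive, and the law is admissible.

Let $q$ be the fraction of clean groups. The tool $h=(1+(1-s_i)V)/2$ lies in $\mathcal H_d$. It has $\langle Y,h^\circ\rangle=q/128$ and $\|h^\circ\|^2=q/4$, so $\mathrm{val}(h/32)=q/4096$. By Hoeffding's inequality, $q\ge1/4$ with probability at least $1-e^{-d/8}$. In that case $\mathrm{OPT}\ge2^{-14}$.

**The value of an arbitrary correction.** Fix $\delta$. Let $S(x,j)\in[-1,1]$ be the average of $\delta(x,j,m)(-1)^{r\cdot m}$ over uniform $m$, and let $S_{ij}$ be its average over $r$ in group $i$.

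Given $(x,j)$, the conditional mean of $\delta$ given $(V,Y)$ is a constant plus $S(x,j)V$. By (5), $\mathbb E[\tilde Y\mid x,j]$ does not depend on $j$, and
$$\mathrm{Cov}(\tilde Y,V\mid x,j)=(1-4s_i\omega_{ij})/32 .$$
Since $1-4s\omega=(1-2s)-2s(2\omega-1)$, we obtain $64\langle Y,\delta^\circ\rangle=L_1-2L_2$, where
$$L_1=\frac1d\sum_i(1-2s_i)\,\mathrm{avg}_jS_{ij},\qquad L_2=\frac1d\sum_is_i\,\mathrm{avg}_j\,S_{ij}(2\omega_{ij}-1).$$
Consequently,
$$\mathrm{val}(\delta)\le(|L_1|+2|L_2|)/32.\tag{6}$$
For fixed $\delta$, the right side does not involve $\sigma$.

**What the learner sees.** Averaging (5) over the sign $\sigma(x)$ gives $\frac14(1+yv/32)$. In the *ideal experiment*, the learner receives independent samples from this averaged law, which depends only on the tags.

Condition on everything in the hard law except $\sigma$. If the sampled features are distinct, their $\sigma$-values are independent fair signs, so the real sample is distributed as the ideal one. Among $N$ samples, a repeat has probability at most $N^22^{-d}$, which is negligible. It therefore suffices to bound the expectation of the right side of (6) in the ideal experiment.

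There, $\delta$ is independent of the masks. Given the seeds, tags, bits $s_i$ and $\delta$, the $d$ summands of $L_2$ are independent and bounded by $1$. They have mean zero, because each single bit $\omega_{ij}$ is uniform. Hence $\mathbb E|L_2|\le d^{-1/2}$.

If the tags were uniform and independent of $s$, the same argument would give $\mathbb E|L_1|\le d^{-1/2}$. Each clean tag is within total variation distance $2^{-d}$ of uniform, and each confounded tag is pseudorandom. A hybrid argument over the groups shows that the actual pair $(s,t)$ is computationally indistinguishable from a uniform pair.

Given $(s,t)$, one can run the ideal experiment and estimate $L_1$ by sampling, with expected error at most $1/d$, all in polynomial time. It follows that
$$\mathbb E|L_1|\le d^{-1/2}+2/d+\mathrm{negl}(d).$$
Substituting in (6) gives $\mathbb E\max\{\mathrm{val}(\delta),0\}\le(3+o(1))/(32\sqrt d)$, which proves (b). ∎

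## D Proof of Theorem 3

Let $\eta=\sqrt\varepsilon$, $K=\lceil1/\varepsilon\rceil$ and $B=2/\eta$. We construct corrections $\delta_1,\dots,\delta_K$ in turn, on fresh samples, and output their average $\delta$.

**One round.** In round $t$, use the second opinion to form
$$A_t=\eta\sum_{s<t}\delta_s(X,\hat Y'),\qquad R_t=Y-A_t\in[-B,B].$$
Conditional independence gives
$$\mathbb E[A_t\mid W]=a_t(X),\qquad a_t:=\eta\sum_{s<t}\bar\delta_s .$$

Apply Lemma 2 to $Z=(R_t+B)/(2B)$ with $\beta=1/(10K)$. Take $\varphi_b$ to be $B(2b-1)$ clipped to $[-1,1]$. Put $p_t=B(2b-1)$ and $\delta_t=\varphi_b$. With probability at least $9/10$, in every round,
$$|\langle R_t-p_t,h^\circ\rangle|\le4B\varepsilon\ \text{ for all }h\in\mathcal H,\qquad|\langle R_t-p_t,\delta_t\rangle|\le2B\varepsilon .$$

At each point, $\delta_t$ maximizes $2p_tc-c^2$ over $c\in[-1,1]$. For $h\in\mathcal H$ and $|\lambda|\le1$, we have $|\lambda h^\circ|\le1$ and $\langle A_t,h^\circ\rangle=0$. Therefore
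$$
\begin{aligned}
2\langle R_t,\delta_t\rangle-\|\delta_t\|^2&\ge2\langle p_t,\delta_t\rangle-\|\delta_t\|^2-4B\varepsilon\\
&\ge2\langle p_t,\lambda h^\circ\rangle-\|\lambda h^\circ\|^2-4B\varepsilon\\
&\ge\mathrm{val}(\lambda h)-12B\varepsilon .
\end{aligned}
$$
Since $\langle A_t,\delta_t\rangle=\langle a_t,\bar\delta_t\rangle$, every algorithm $a$ satisfies
$$\mathrm{gain}(a,\delta_t)\ge\mathrm{OPT}-24\eta-2\langle a-a_t,\bar\delta_t\rangle.\tag{7}$$

**Averaging the rounds.** From $a_{t+1}=a_t+\eta\bar\delta_t$ we get
$$\|a-a_{t+1}\|^2\le\|a-a_t\|^2-2\eta\langle a-a_t,\bar\delta_t\rangle+\eta^2 .$$
Summing over $t$ and using $\|a-a_1\|\le1$,
$$\frac2K\sum_t\langle a-a_t,\bar\delta_t\rangle\le\frac1{\eta K}+\eta\le2\eta .$$
The gain is concave in the correction. Averaging (7) thus gives $\mathrm{gain}(a,\delta)\ge\mathrm{OPT}-26\sqrt\varepsilon$ for all $a$.

The procedure uses only Lemma 2, so it takes polynomial time whenever $T$ does. ∎

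## E Proofs of auxiliary results

**Proof of Lemma 1.** Let $\mu=\mathbb E[Z\mid W]$ and start from $b=1/2$. In each of $R$ rounds, call the procedure on $b$. Then form three quantities from independent fresh samples.

- Draw $n$ samples and a uniform index $I\in[n]$. Replace the labels after position $I$ by draws from $\mathrm{Ber}(b(W))$, and fix the coins of $T_b$. Let $\psi(w)$ be the rejection indicator with $(w,1)$ in position $I$, minus the indicator with $(w,0)$ there.
- On $n$ samples, let $\xi$ be the rejection indicator with real labels, minus the indicator with simulated labels.
- On one sample, let $\zeta=(Z-b(W))\varphi_b(W)$.

All three are bounded by $1$ in absolute value. Condition on the past and on $(T_b,\varphi_b)$. Then $\mathbb E\xi=\Delta(b)$ and $\mathbb E\zeta=\langle Z-b,\varphi_b\rangle$.

Let $P_i$ be the rejection probability when exactly the first $i$ labels are real. Then $P_i-P_{i-1}=\mathbb E[\langle\mu-b,\psi\rangle\mid I=i]$. These differences telescope, so $\mathbb E\langle\mu-b,\psi\rangle=\Delta(b)/n$.

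With $\eta=\gamma/(4n)$, replace $b$ by $b+\eta(\xi\psi+\zeta\varphi_b/n)$, clipped to $[0,1]$. Clipping cannot increase $|\mu-b|$. So the expected change in $\|\mu-b\|^2$ is at most
$$-\frac{2\eta}n\big(\Delta(b)^2+\langle Z-b,\varphi_b\rangle^2\big)+4\eta^2 .$$
Initially $\|\mu-b\|^2\le1/4$. Summing over the rounds, the expectation of the term in parentheses at a uniformly random round is at most
$$\frac n{8\eta R}+2\eta n\le\gamma.\qquad∎$$

**Proof of Proposition 1.** Let $X$ be uniform on $[D]$, let $\hat Y\in\{0,1\}$ have any conditional law, and let $\mathcal H$ consist of $h(x,\hat y)=\hat y$.

A block of $O(\sqrt D)$ samples contains a repeated feature with probability at least $1/2$. By symmetry, the first repeated value is uniform on $[D]$. The corresponding pair gives the bounded unbiased estimate $(Y-Y')(\hat Y-\hat Y')/2$ of $\langle Y,h^\circ\rangle$. So $O(\varepsilon^{-2})$ blocks suffice for an audit.

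For the lower bound, let $Y=\hat Y$, and draw $q(x)=\mathbb P(\hat Y=1\mid x)$ independently and uniformly from $\{1/4,3/4\}$. Then $\mathrm{OPT}=3/16$. Put $c=\delta(x,1)-\delta(x,0)$. The gain conditional on $x$ is
$$\tfrac3{16}\big(1-(1-c)^2\big)+2(q(x)-a(x))\bar\delta(x)-\bar\delta(x)^2 .$$
With $a=\mathbf 1[\bar\delta>0]$, it falls short of $3/16$ by at least $\frac3{16}(1-c)^2+\frac12|\bar\delta(x)|$.

The two possible values of $\bar\delta(x)$ differ by $|c|/2$. So for at least one value of $q(x)$, the shortfall is at least $\frac3{16}(1-c)^2+\frac18|c|\ge\frac1{10}$.

If $N\le D/2$, at least half of the points are unseen, and their values $q(x)$ remain independent and uniform given the sample. With probability at least $1/2$, at least $D/4$ points then have shortfall at least $1/10$. The overall shortfall is then at least $1/40>1/50$. ∎
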